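# Relaxations of Generalized Semi-Infinite Programs by $n+1$ Explicit Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many extensions a polynomial generalized semi-infinite program (GSIP) requires, and how large their degrees must be. For a GSIP in $n$ decision variables, we construct $n+1$ rational maps of degree $O(\log^2(1/\epsilon))$ such that, at every decision, one of them solves the lower level problem to accuracy $\epsilon$. No convexity, constraint qualification or genericity is assumed. The maps come from substituting randomly shifted data into one universal formula. Their degree is polynomial in $n$ and singly exponential in the size of the lower level. The GSIP is thereby reduced, to accuracy $\epsilon$, to one polynomial optimization problem with $n+1$ new constraints and no new variables. Under further conditions, $n+1$ polynomial extensions give an exact reduction. Examples show that the number $n+1$, the order $\log^2(1/\epsilon)$ and the exponential dependence are all unavoidable.

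## 1. Introduction

The subject of this paper is the generalized semi-infinite program (GSIP)

$$
\left\{\begin{array}{cl}\min & f(x)\\ \text{s.t.} & g(x,u)\ge 0\quad \forall u\in U(x),\\ & x\in X,\end{array}\right. \tag{1.1}
$$

where $X\subseteq\mathbb R^n$ is a compact set given by polynomial constraints and

$$
U(x)=\{u\in\mathbb R^p:\ h_j(x,u)=0\ (j\in\mathcal I),\ \ h_j(x,u)\ge 0\ (j\in\mathcal J)\}.
$$

All functions are polynomials, and the sets $U(x)$, $x\in X$, are uniformly bounded. There are $m$ polynomials $h_j$. They and $g$ have degree at most $D$, where $D\ge2$. We take $g$ to be scalar: several constraints $g_l$ can be replaced by $\sum_l\lambda_lg_l$, with $\lambda$ ranging over a simplex and appended to $u$. The lower level value function is

$$
v(x):=\min_{u\in U(x)}g(x,u),
$$

with $v(x)=+\infty$ if $U(x)=\emptyset$. The feasible set of (1.1) is $\mathcal F=\{x\in X: v(x)\ge0\}$, and its optimal value is denoted by $f^*$. Problems of this kind arise in design centering, min-max optimization and robust optimization.

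When $U(x)\equiv U$ is constant, the exchange method [1] replaces $U$ by finitely many points. If the problem is also convex in $x$, Helly's theorem shows that $n+1$ well chosen points suffice for any accuracy [12]. This reduction fails without convexity. For Lipschitz data, the general bound for optimally chosen points has order $\epsilon^{-\min(n,p)}$ [23]. When $U(x)$ moves with $x$, a fixed point need not even give a valid constraint.

Hu and Nie [9] replace points by *polynomial extensions*. These are polynomial maps $q$ with $q(x)\in U(x)$ for all $x\in X$, passing through a computed lower level minimizer. Each gives the valid cut $g(x,q(x))\ge0$. Their method realizes a conceptual scheme of Still [22]. Extensions are also used for bilevel optimization [17] and, in rational form, for Nash equilibrium problems [16]. Related approaches include disjunctive cuts [14], generalized discretization [23] and the treatment of polyhedral $U(x)$ in [10].

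The convergence theorems in [9, 10] assume that suitable extensions exist, and they give no general bound on the number of cuts. The paper [9] closes with three questions. They concern the construction of extensions for general $U(x)$, the growing number of constraints, and conditions for finite convergence.

**Contributions.** We show that the bound $n+1$ of the convex theory survives without convexity, once points are replaced by rational maps. These maps can be written down without solving any optimization problem. In the main theorem, the data are scaled as in Section 2.

**Theorem 1.1.** *Let $\epsilon,\beta\in(0,1/2]$. An explicit randomized construction gives rational maps $q_0,\dots,q_n:\mathbb R^n\to\mathbb R^p$, without real poles and of degree at most*

$$
D^{O(p+m)}\Big(n+\log\frac1{\epsilon\beta}\Big)^2, \tag{1.2}
$$

*for which the following holds with probability at least $1-\beta$. For every $x\in X$ with $U(x)\neq\emptyset$, there is an $i$ such that $u=q_i(x)$ satisfies*

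$$
|h_j(x,u)|\le\epsilon\ \ (j\in\mathcal I),\qquad h_j(x,u)\ge-\epsilon\ \ (j\in\mathcal J),\qquad g(x,u)\le v(x)+\epsilon .
$$

The constant in the exponent of (1.2) is absolute. The sets $U(x)$ may be nonconvex, disconnected, singular or empty. We also prove the following.

- Every GSIP that has a minimizer is solved to accuracy $\epsilon$ by one polynomial optimization problem in $x$, with $n+1$ new constraints of degree $O(\log^2(1/\epsilon))$ (Theorem 5.1). If $U(x)$ is given by inequalities, a variant gives a valid lower bound for every random outcome (Theorem 5.2).
- If $U(x)$ is given by concave inequalities and satisfies Slater's condition, an explicit correction makes $q_i(x)\in U(x)$ hold exactly. Here $g$ may be nonconvex (Theorem 5.3). Under standard nondegeneracy conditions, $n+1$ *polynomial* extensions reproduce the optimal value and the minimizers exactly (Theorem 5.4).
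- In general, $n$ continuous extensions do not suffice. Any number of rational extensions may need total degree of order $\log^2(1/\epsilon)$, or total degree exponential in $p$. For polynomial extensions, the number or the degree may have to grow like a power of $1/\epsilon$ (Section 6).

The proof rests on a fact about real polynomials: at every nonreal root, some derivative takes a value whose direction stays a fixed angle away from the real axis (Lemma 3.1). This is a quantitative complex counterpart of Thom's lemma, which distinguishes real roots by the signs of derivatives [4]. It allows Newman's approximation of the sign function [15] to select the least real root, by a formula that does not branch.

Several other ingredients are known. Minimizing a polynomial by adding dominating powers and forming multiplication matrices is due to Hanzon and Jibetean [7]. Recovering a point from an eigenvalue follows Rouillier [20]. Our counting of random shifts is in the spirit of the test sequences of Heintz and Schnorr [8]. For merely continuous maps, the number $n+1$ is familiar from Schwarz's genus [21] and Ostrand's covers [18]. Renegar [19] approximates solutions of real algebraic formulae by branching algorithms. Rational approximation near prescribed curves of singularities is studied in [3].

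Section 2 fixes notation. Section 3 gives the formula for the least real root, and Section 4 uses it to prove Theorem 1.1. The relaxations of (1.1) appear in Section 5 and the lower bounds in Section 6. Section 7 discusses limitations and open questions.

## 2. Preliminaries

**Notation.** We write $[J]=\{1,\dots,J\}$, and $\mathrm i$ is the imaginary unit. For a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients. For a vector, $\|\cdot\|$ is the Euclidean norm. Constants in $O(\cdot)$ are absolute in Sections 3 and 4.

A rational map has *degree at most $d$* if it equals $(a_1,\dots,a_l)/a_0$ for polynomials of degree at most $d$. It is *regular* if $a_0$ is positive at all real points. Degree bounds add under sums, products and quotients, and they multiply under composition. These operations preserve regularity, provided that we divide only by positive functions.

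After scaling the variables and adding a redundant constraint, we assume that $X\subseteq[-1,1]^n$ and that one of the inequalities defining $U(x)$ is

$$
(1-\|u\|^2)/(p+1)\ge0. \tag{2.1}
$$

After scaling the polynomials, we assume $\|g\|_1\le1$ and $\|h_j\|_1\le1$. Thus $|g|\le1$ and $|h_j|\le1$ whenever $x\in X$ and $u\in U(x)$.

We use three standard results.

- *Sign patterns* [13, Theorem 6.2.1]. A list of $M\ge n$ polynomials on $\mathbb R^n$, of degree at most $d\ge1$, realizes at most $(50dM)^n$ sign vectors in $\{-1,0,1\}^M$.
- *Łojasiewicz's inequality* [2, Corollary 2.6.7]. Let $\phi,\psi$ be continuous semialgebraic functions on a compact semialgebraic set. If $\phi$ vanishes wherever $\psi$ does, then $|\phi|^a\le C|\psi|$ for some integer $a\ge1$ and some $C>0$.
- *Lebesgue's covering theorem* [11]. Suppose finitely many relatively open sets cover $[-1,1]^n$ and none meets two opposite faces. Then some point lies in $n+1$ of them.

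## 3. A Rational Formula for the Least Real Root

### 3.1. Detecting nonreal roots

A nonreal root can be arbitrarily close to the real axis. The angle in the next lemma is nevertheless bounded below, even independently of the degree.

**Lemma 3.1.** *Let $P$ be a monic real polynomial of degree $N\ge2$, and let $t_0$ be a root with $0<|\operatorname{Im}t_0|\le1$. Then there is $j\in[N-1]$ such that $w=P^{(j)}(t_0)$ satisfies*

$$
|\operatorname{Re}w|\le2|\operatorname{Im}w|,\qquad |\operatorname{Im}w|\ge|\operatorname{Im}t_0|^N .
$$

*Proof.* Put $y=\operatorname{Im}t_0$ and $\phi(t)=P(\operatorname{Re}t_0+yt)$. Write

$$
y^jP^{(j)}(t_0)=\phi^{(j)}(\mathrm i)=A_j+\mathrm iB_j,\qquad A_j,B_j\in\mathbb R .
$$

Let $\partial=d/dt$. Power series in $\partial$ act on polynomials by finite sums, and $\phi(t+\mathrm i)=(\cos\partial)\phi+\mathrm i(\sin\partial)\phi$. So $A_j$ and $B_j$ are the $j$th derivatives at $0$ of $(\cos\partial)\phi$ and $(\sin\partial)\phi$.

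In the expansion $s\cot s=\sum_lc_ls^{2l}$, we have $c_0=1$ and $c_l<0$ for $l\ge1$. Hence $\sum_l|c_l|=2-\cot1<2$. The identity $\partial\cos\partial=(\partial\cot\partial)\sin\partial$ gives

$$
A_{j+1}=\sum_lc_lB_{j+2l}\qquad(j\ge0).
$$

With $B=\max_j|B_j|$, it follows that $|A_j|\le2B$ for all $j\ge1$. Since $A_N=N!\,y^N$, we get $B\ge|y|^N>0$. Since $B_0=B_N=0$, the maximum is attained at some $j\in[N-1]$. This $j$ has both properties, because $|y|\le1$. ∎

The next lemma is Newman's construction [15], applied in two sectors.

**Lemma 3.2.** *Let $\gamma,\xi\in(0,1/2]$ and let $\Lambda\ge1$ be an integer. There is a real rational function $H=H_1/H_0$ of degree $O(\Lambda\gamma^{-1}\log(1/\xi))$ with the following property. If $\zeta\in\mathbb C$, $2^{-\Lambda}\le|\zeta|\le2^\Lambda$ and $|\operatorname{Re}\zeta|\ge\gamma|\zeta|$, then*

$$
|H_0(\zeta)|\ge1,\qquad |H(\zeta)-\mathbf 1_{\{\operatorname{Re}\zeta>0\}}|\le\xi .
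$$

*Proof.* Let $l=\lceil4\gamma^{-1}\log(2/\xi)\rceil$ and

$$
\Pi(\zeta)=\prod_{\nu=-\Lambda}^{\Lambda}(\zeta+2^\nu)^l,\qquad H_1(\zeta)=2\Pi(\zeta),\qquad H_0(\zeta)=2\Pi(\zeta)+2\Pi(-\zeta).
$$

Since $H_0$ is even and $H(-\zeta)=1-H(\zeta)$, we may assume $\operatorname{Re}\zeta>0$. Then $|\Pi(\zeta)|\ge\prod_\nu2^{\nu l}=1$. For $\lambda>0$,

$$
\frac{|\zeta-\lambda|^2}{|\zeta+\lambda|^2}=1-\frac{4\lambda\operatorname{Re}\zeta}{|\zeta+\lambda|^2}\le1 .
$$

For a value $\lambda=2^\nu$ with $\lambda\le|\zeta|\le2\lambda$, this ratio is at most $1-\gamma/2$. Thus $|\Pi(-\zeta)/\Pi(\zeta)|\le\xi/2$, and both claims follow. ∎

### 3.2. The formula

**Theorem 3.3.** *Let $N\ge2$ and $\eta\in(0,1/2]$. There is an explicit regular rational function $\rho$ of the coefficients of a monic polynomial of degree $N$, with*

$$
\deg\rho\le N^{O(1)}\log^2(1/\eta),
$$

*which has the following property. Suppose the roots of a monic real polynomial $P$ of degree $N$ lie in the closed unit disc, have pairwise distances at least $\eta$, and include a real one. If $t^*$ is the least real root, then $|\rho(P)-t^*|\le\eta$.*

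*Proof.* Put $J=16N^2$. By decreasing $\eta$, we may assume $\eta\le1/(100J)$. Set

$$
\tau=\frac{(\eta/2)^{2N}}{2J^2},\qquad \omega=\eta^3,\qquad \xi=\frac{\omega}{12N^3},\qquad\gamma=\frac1{12J^5}.
$$

Choose $\Lambda=O(N\log(1/\eta))$ with $2^{-\Lambda}\le\tau/(3J^2)$ and $2^\Lambda\ge4J^3(2N)^{2N}$. Let $H$ be given by Lemma 3.2. Its degree is at most $N^{O(1)}\log^2(1/\eta)$.

*Step 1: the candidates.* Let $t_1,\dots,t_N$ be the roots of $P$. For $\ell\in[J]$, define

$$
F_\ell(\zeta)=H((1+\mathrm i\ell)\zeta)\,H((1-\mathrm i\ell)\zeta),\qquad
\chi_{\ell,a}=\prod_{j=1}^{N-1}F_\ell\big(P^{(j)}(t_a)^2+\tau\ell^2\big),
$$

$$
\rho_\ell=\sum_{a=1}^Nt_a\,\chi_{\ell,a}\prod_{b\ne a}\big(1-\chi_{\ell,b}F_\ell(t_a-t_b)\big). \tag{3.1}
$$

The numerator and denominator of $F_\ell$ have real coefficients. Formula (3.1) evaluates $F_\ell$ at $2N(N-1)$ arguments, each at most once per summand.

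Regard the roots as indeterminates. Let $B_\ell$ be the product of the corresponding $2N(N-1)$ denominators, and put $A_\ell=B_\ell\rho_\ell$. These are real symmetric polynomials in the roots, of degree $O(N^3\deg H)$. They are therefore real polynomials, of no larger degree, in the coefficients of $P$. Define the regular functions

$$
y_\ell=\frac{A_\ell B_\ell}{B_\ell^2+\omega/4}.
$$

*Step 2: most candidates avoid the poles of $H$.* Fix $P$ as in the theorem. Each argument of $F_\ell$ has the form $\zeta=\alpha+\alpha'\ell^2$, where $(\alpha,\alpha')$ is $(P^{(j)}(t_a)^2,\tau)$ or $(t_a-t_b,0)$. The number $\nu=\max\{|\operatorname{Re}\alpha|,|\operatorname{Im}\alpha|,\alpha'\}$ satisfies $\tau\le\nu\le(2N)^{2N}$. For integers $\ell\in[-J,J]$,

$$
\operatorname{Re}\big((1+\mathrm i\ell)\zeta\big)=\operatorname{Re}\alpha-\ell\operatorname{Im}\alpha+\alpha'\ell^2,\qquad|(1+\mathrm i\ell)\zeta|\le4J^3\nu .
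$$

The Lagrange basis polynomials for three distinct integers in $[-J,J]$ have coefficients of modulus at most $J^2$. Hence the displayed quadratic in $\ell$ has modulus less than $\nu/(3J^2)$ at no more than two such integers.

Call $\ell\in[J]$ *good* if neither $\ell$ nor $-\ell$ is such an exception for any argument. At most $4N^2=J/4$ indices are not good. For good $\ell$, Lemma 3.2 applies to every evaluation of $H$ in (3.1). Therefore $|B_\ell|\ge1$, and each $F_\ell(\zeta)$ is within $3\xi$ of the indicator of

$$
\operatorname{Re}\zeta>\ell\,|\operatorname{Im}\zeta|. \tag{3.2}
$$

*Step 3: good candidates are accurate.* First replace $F_\ell$ in (3.1) by the indicator of (3.2). If $t_a$ is real, all arguments in $\chi_{\ell,a}$ are positive, so $\chi_{\ell,a}=1$.

If $t_a$ is not real, then $|\operatorname{Im}t_a|\ge\eta/2$, because its conjugate is also a root. Take $w$ from Lemma 3.1. The argument $\zeta=w^2+\tau\ell^2$ satisfies

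$$
\operatorname{Re}\zeta-\ell|\operatorname{Im}\zeta|\le(\operatorname{Re}w)^2-(\operatorname{Im}w)^2+\tau J^2-2|\operatorname{Re}w||\operatorname{Im}w|\le\tau J^2-(\operatorname{Im}w)^2<0 .
$$

So $\chi_{\ell,a}=0$. For real $t_a,t_b$, the indicator at $t_a-t_b$ equals $1$ exactly when $t_a>t_b$. The sum (3.1) thus equals $t^*$.

Restoring the true values of $F_\ell$ changes each summand by at most $(1+3\xi)^{N^2}-1\le6N^2\xi$. Hence $|\rho_\ell-t^*|\le\omega/2$. Since $|B_\ell|\ge1$ and $|\rho_\ell|\le2$, we obtain

$$
|y_\ell-t^*|\le\omega\qquad\text{for every good }\ell .
$$

*Step 4: a rational majority vote.* Define the regular functions

$$
\lambda_\ell=\frac1{1+y_\ell^2}\prod_{\ell'=1}^J\Big(1+\frac1{(y_\ell-y_{\ell'})^2+\omega^2}\Big),\qquad
\rho=\frac{\sum_\ell\lambda_\ell y_\ell}{\sum_\ell\lambda_\ell}.
$$

The degree of $\rho$ is as claimed. Let $G\ge3J/4$ be the number of good indices. A good index has $\lambda_\ell\ge\frac15(5\omega^2)^{-G}$.

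Now suppose $|y_\ell-t^*|>\eta/2$. The $G$ factors of $\lambda_\ell$ with $\ell'$ good are at most $10/\eta^2$. There are at most $G/3$ other factors, and each is at most $2/\omega^2$. Also $|y_\ell-t^*|/(1+y_\ell^2)\le2$. Therefore

$$
\frac{\lambda_\ell|y_\ell-t^*|}{\sum_{\ell'}\lambda_{\ell'}}\le10\big(100\,\omega^{4/3}\eta^{-2}\big)^G=10(100\eta^2)^G\le10\eta^2 .
$$

Summing over $\ell$ gives $|\rho-t^*|\le\eta/2+10J\eta^2\le\eta$. ∎

## 4. Construction of the Extensions

### 4.1. A universal formula for global minimizers

Fix $r\ge1$ and an odd integer $k\ge3$. For a real coefficient vector $c=(c_\alpha)_{|\alpha|\le k}$, consider the coercive polynomial

$$
\Phi_c(z)=\frac1{k+1}\sum_{j=1}^rz_j^{k+1}+\sum_{|\alpha|\le k}c_\alpha z^\alpha,\qquad z\in\mathbb R^r .
$$

Define the integers

$$
N=k^r,\qquad W=N(N-1)(k+1),\qquad E=W/k .
$$

The partial derivatives of $\Phi_c$ have the pairwise coprime leading terms $z_j^k$. So the monomials $z^\alpha$ with all $\alpha_j<k$ form a basis modulo the gradient ideal. Let $L_\phi$ be the $N\times N$ matrix of multiplication by $\phi$ in this basis. The entries of $L_{z_j}$ and $L_{\Phi_c}$ are polynomials in $c$.

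Let $z^{(1)},\dots,z^{(N)}$ be the complex critical points, listed with multiplicity, and put $t_a=\Phi_c(z^{(a)})$. The matrices $L_\phi$ are simultaneously triangularizable, with diagonal entries $\phi(z^{(a)})$; see [5]. Thus

$$
P(t):=\det(tI-L_{\Phi_c})=\prod_a(t-t_a),
$$

$$
P_j(t):=\operatorname{tr}\big(L_{z_j}\operatorname{adj}(tI-L_{\Phi_c})\big)=\sum_az_j^{(a)}\prod_{b\neq a}(t-t_b).
$$

Let $\Delta(c)=\prod_{a<b}(t_a-t_b)^2$ be the discriminant of $P$.

Replacing $c_\alpha$ by $\lambda^{k+1-|\alpha|}c_\alpha$ multiplies the critical points by $\lambda$ and the critical values by $\lambda^{k+1}$. Give $c_\alpha$ the weight $k+1-|\alpha|\ge1$. Then $\Delta$ is weighted homogeneous of weight $W$, and the coefficients of $P$ and $P_j$ have weight at most $W$. In particular, all of them have degree at most $W$ in $c$.

The gradient equation for a coordinate of largest modulus shows that

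$$
\|z^{(a)}\|_\infty\le\max\{1,k\|c\|_1\}. \tag{4.1}
$$

**Proposition 4.1.** *Let $\delta\in(0,1/2]$. There is an explicit regular rational map $Q$, depending only on $k,r,\delta$ and of degree at most $N^{O(1)}\log^2(1/\delta)$, with the following property. If $\|c\|_1\le1/\delta$ and $|\Delta(c)|\ge\delta$, then $\Phi_c$ has a unique global minimizer $z^*\in\mathbb R^r$, and $\|Q(c)-z^*\|_\infty\le\delta$.*

*Proof.* The critical values are distinct. A critical point with a real value is therefore real, since its conjugate has the same value. Hence $\min\Phi_c$ is the least real root $t^*$ of $P$, the minimizer is unique, and

$$
z_j^*=P_j(t^*)/P'(t^*).
$$

Call a quantity *moderate* if its modulus is at most $\delta^{-N^{O(1)}}$. By (4.1), all $|t_a|$ are at most the moderate number $T=(r+1/\delta)(k/\delta)^{k+1}$. The bound on $\Delta$ then gives $|t_a-t_b|\ge\delta(2T)^{-N^2}$ for $a\ne b$. So $1/P'(t^*)$ is moderate. The values of $P_j$, $P_j'$, $P'$ and $P''$ on $|t|\le2T$ are moderate as well.

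Let $\eta=\delta^{N^C}$, where $C$ is a sufficiently large absolute constant. Theorem 3.3 applies to $T^{-N}P(Tt)$. It gives a regular function $\tilde t(c)$ with $|\tilde t-t^*|\le T\eta$. Define

$$
Q_j(c)=\frac{P_j(\tilde t)\,P'(\tilde t)}{P'(\tilde t)^2+\eta},\qquad j\in[r].
$$

For large $C$, the bounds above give $|P'(\tilde t)|\ge|P'(t^*)|/2$. They also show that $|Q_j-z_j^*|$ is at most $\eta$ times a moderate quantity independent of $C$. This is at most $\delta$ for large $C$. The degree bound follows from Theorem 3.3. ∎

We still have to move $c$ away from the discriminant. One direction works for all $c$. Let $b$ be the coefficient vector of the linear form $-\sum_{j=1}^r2^{-jk}z_j$, and put $\kappa=2^{-(r+1)(k+1)N^2}$.

**Lemma 4.2.** *For every $c$, the polynomial $s\mapsto\Delta(c+sb)$ has degree exactly $E$. Its leading coefficient is $\Delta(b)$, and $|\Delta(b)|\ge\kappa$.*

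*Proof.* Linear coefficients have weight $k$. By weighted homogeneity, the degree in $s$ is at most $E$, and the coefficient of $s^E$ is $\Delta(b)$.

The critical points of $\Phi_b$ are given by $z_j=2^{-j}\zeta_j$ with $\zeta_j^k=1$. The critical values are

$$
-\frac k{k+1}\sum_{j=1}^r2^{-j(k+1)}\zeta_j .
$$

Distinct $k$th roots of unity differ by at least $4/k$. Suppose two tuples $(\zeta_j)$ first differ at index $j$. Their values then differ by at least

$$
\frac k{k+1}\,2^{-j(k+1)}\Big(\frac4k-\frac2{2^{k+1}-1}\Big)\ge2^{-(r+1)(k+1)} .
$$

Multiplying over all ordered pairs gives $|\Delta(b)|\ge\kappa$. ∎

### 4.2. The algorithm

**Algorithm 4.3.** Let $\Psi(x,z)$ be a polynomial on $\mathbb R^n\times\mathbb R^r$ with $\deg\Psi\le k$ and $\|\Psi\|_1\le1$. Let $\epsilon,\beta\in(0,1/2]$.

**Step 0.** Set

$$
M=\Big\lceil\frac{(100W^2)^{n+1}}\beta\Big\rceil,\qquad
\delta=\min\Big\{\frac{\kappa}{(2M)^E},\ \frac{\epsilon}{2k(8kr/\epsilon)^k}\Big\},
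$$

and form the map $Q$ of Proposition 4.1. This step does not depend on $\Psi$.

**Step 1.** Let $c(x)$ be the coefficient vector of $z\mapsto(6r/\epsilon)\Psi(x,z)$.

**Step 2.** Draw $s_0,\dots,s_n$ independently and uniformly from $\Gamma=\{1/M,2/M,\dots,1\}$.

**Step 3.** Output $Z_i(x)=Q(c(x)+s_ib)$ for $i=0,\dots,n$.

**Theorem 4.4.** *The maps $Z_i$ are regular, of degree at most $k^{O(r)}\big(n+\log\frac1{\epsilon\beta}\big)^2$. With probability at least $1-\beta$,*

$$
\min_{0\le i\le n}\Psi(x,Z_i(x))\le\min_{z\in[-1,1]^r}\Psi(x,z)+\epsilon\qquad\forall x\in[-1,1]^n. \tag{4.2}
$$

*Proof.* We have $\log(1/\delta)\le N^{O(1)}\big(n+\log\frac1{\epsilon\beta}\big)$ and $\deg c(x)\le k$. This gives the degree bound. For $x\in\mathbb R^n$, define the set of bad shifts

$$
\mathcal B(x)=\{s\in\Gamma:\ |\Delta(c(x)+sb)|<\kappa(2M)^{-E}\}.
$$

By Lemma 4.2, a bad shift lies at distance less than $1/(2M)$ from one of the $E$ complex roots of $s\mapsto\Delta(c(x)+sb)$. Each root accounts for at most one point of $\Gamma$. So $|\mathcal B(x)|\le E$.

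The set $\mathcal B(x)$ is determined by the signs of the $M$ polynomials

$$
\Delta(c(x)+sb)^2-\kappa^2(2M)^{-2E},\qquad s\in\Gamma,
$$

whose degrees in $x$ are at most $2Wk$. Hence at most $(100WkM)^n$ different sets $\mathcal B(x)$ occur. The probability that one of them contains all of $s_0,\dots,s_n$ is at most

$$
(100WkM)^n\Big(\frac EM\Big)^{n+1}=\frac{(100W^2)^nE}{M}\le\beta .
$$

Assume this does not happen, and fix $x\in[-1,1]^n$. Choose $i$ with $s_i\notin\mathcal B(x)$, and put $c=c(x)+s_ib$. Then $|\Delta(c)|\ge\delta$ and $\|c\|_1\le7r/\epsilon\le1/\delta$. By Proposition 4.1, $Z_i(x)$ is within $\delta$ of the minimizer $z^*$ of $\Phi_c$.

The difference $\Phi_c(z)-(6r/\epsilon)\Psi(x,z)$ is at least $-r$ on $\mathbb R^r$ and at most $2r$ on $[-1,1]^r$. Therefore

$$
\Psi(x,z^*)\le\min_{z\in[-1,1]^r}\Psi(x,z)+\epsilon/2 .
$$

By (4.1), both $z^*$ and $Z_i(x)$ lie in the cube $\|z\|_\infty\le8kr/\epsilon$. On this cube, $\Psi(x,\cdot)$ has Lipschitz constant at most $k(8kr/\epsilon)^k$ in the maximum norm. So replacing $z^*$ by $Z_i(x)$ costs at most $\epsilon/2$. ∎

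We call a run *successful* if (4.2) holds. If $\|\Psi\|_1>1$, we divide both $\Psi$ and $\epsilon$ by an upper bound for $\|\Psi\|_1$ before running the algorithm.

**Remark 4.5.** Randomness serves only to shorten the list. Take $M=E+1$ and use every shift in $\Gamma$. The same proof gives a deterministic list of at most $2k^{2r}$ maps, of degree $k^{O(r)}\log^2(1/\epsilon)$, with the property (4.2). Neither bound depends on $n$.

### 4.3. Proof of Theorem 1.1

Let $z=(u,y)$, with one slack variable $y_j$ for each $j\in\mathcal J$. For $\mu\ge1$, define

$$
R(x,z)=\sum_{j\in\mathcal I}h_j(x,u)^2+\sum_{j\in\mathcal J}\big(h_j(x,u)-y_j^2\big)^2,\qquad \Psi_\mu=(1+g)^2+\mu R .
$$

Then $\deg\Psi_\mu\le2D$ and $\|\Psi_\mu\|_1\le4+4m\mu$. If $U(x)\ne\emptyset$, then $v(x)\in[-1,1]$. A lower level minimizer, together with $y_j=\sqrt{h_j}$, shows that

$$
\min_{\|z\|_\infty\le1}\Psi_\mu(x,z)\le(1+v(x))^2 . \tag{4.3}
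$$

Run Algorithm 4.3 on $\Psi_\mu$, with $\mu=5/\epsilon^2$, $k=2D+1$ and accuracy $\epsilon^2$. Let $q_i$ be the $u$-part of $Z_i$. The degrees satisfy (1.2).

In a successful run, every $x\in X$ with $U(x)\neq\emptyset$ has an index $i$ with $\Psi_\mu(x,Z_i(x))\le(1+v(x))^2+\epsilon^2\le5$. For this index,

$$
R(x,Z_i(x))\le\epsilon^2,\qquad g(x,q_i(x))\le v(x)+\epsilon . \tag{4.4}
$$

The first inequality gives the required bounds on the $h_j$. ∎

## 5. Relaxations with $n+1$ Constraints

All rational maps below are regular. Multiplying by positive denominators therefore turns each new constraint into a polynomial inequality in $x$.

### 5.1. General parameter sets

Run Algorithm 4.3 on $\Psi_\mu$ with accuracy $\epsilon/2$, and consider

$$
\left\{\begin{array}{cl}\min&f(x)\\ \text{s.t.}&\Psi_\mu(x,Z_i(x))\ge1-\epsilon/2,\quad i=0,\dots,n,\\&x\in X.\end{array}\right. \tag{5.1}
$$

The new constraints have degree at most $D^{O(p+m)}\big(n+\log\frac{\mu}{\epsilon\beta}\big)^2$.

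**Theorem 5.1.** *Suppose (1.1) has a minimizer. Then there is $a>0$, depending on the instance, with the following property. For all $\epsilon\in(0,1/2]$ and $\mu\ge\epsilon^{-a}$, problem (5.1) has a minimizer. In a successful run, each of its minimizers $\hat x$ satisfies*

$$
f(\hat x)\le f^*,\qquad v(\hat x)\ge-\epsilon .
$$

*Proof.* Let $x^*$ minimize (1.1). The set $\{z:R(x^*,z)\le1\}$ is compact, by (2.1). On it, $\max\{0,-g(x^*,u)\}$ vanishes wherever $R(x^*,z)$ does. By Łojasiewicz's inequality, there is $a>0$ such that, for all $\epsilon\in(0,1/2]$,

$$
R(x^*,z)\le\epsilon^a\quad\Longrightarrow\quad g(x^*,u)\ge-\epsilon/4 .
$$

So every $z$ satisfies $\mu R(x^*,z)\ge1$ or $(1+g(x^*,u))^2\ge1-\epsilon/2$. Thus $x^*$ is feasible for (5.1). By compactness, (5.1) has a minimizer $\hat x$, and $f(\hat x)\le f^*$.

If $U(\hat x)=\emptyset$, then $v(\hat x)=+\infty$. Otherwise, (4.2) and (4.3) give $(1+v(\hat x))^2\ge1-\epsilon$. Since $1+v(\hat x)\ge0$, this implies $v(\hat x)\ge-\epsilon$. ∎

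These are the guarantees that the exchange method of [9] provides if it meets its numerical stopping test. As $\epsilon\to0$ along successful runs, every accumulation point of the $\hat x$ at which $v$ is upper semicontinuous minimizes (1.1).

The exponent $a$ is usually unknown. It can be avoided when $\mathcal I=\emptyset$. In that case, run Algorithm 4.3 with accuracy $\epsilon^2/2$ on

$$
\Psi=(g+\epsilon+y_0^2)^2+\sum_{j\in\mathcal J}(h_j-\epsilon-y_j^2)^2,
$$

and let

$$
\widehat{\mathcal F}=\{x\in X:\ \Psi(x,Z_i(x))\ge\epsilon^2,\ i=0,\dots,n\}.
$$

The degrees are bounded as in (1.2).

**Theorem 5.2.** *Suppose $\mathcal I=\emptyset$. In every run, $\mathcal F\subseteq\widehat{\mathcal F}$. In a successful run, every $x\in\widehat{\mathcal F}$ satisfies $g(x,u)>-\epsilon$ for all $u$ with $h_j(x,u)\ge\epsilon$ $(j\in\mathcal J)$.*

*Proof.* If $\Psi(x,z)<\epsilon^2$ for some $z=(u,y)$, then all $h_j(x,u)>0$ and $g(x,u)<0$. So $x\notin\mathcal F$, which proves the inclusion.

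Next, suppose some $u$ has all $h_j(x,u)\ge\epsilon$ and $g(x,u)\le-\epsilon$. Then $\Psi(x,\cdot)$ has a zero with $\|z\|_\infty\le1$, and (4.2) gives $x\notin\widehat{\mathcal F}$. ∎

As $\epsilon\to0$, the condition in Theorem 5.2 becomes $g(x,u)\ge0$ for all strictly feasible $u$. This is the symmetric form of the feasible set, which Günzel, Jongen and Stein [6] use to describe the closure of $\mathcal F$ generically.

### 5.2. Convex parameter sets

For the rest of this section, we assume the following.

**(C)** The set $\mathcal I$ is empty. For each $x\in X$, every $h_j(x,\cdot)$ is concave on $\mathbb R^p$, and some $u$ satisfies all inequalities strictly.

No convexity is required of $f$, $g$ or $X$. A partition of unity and Weierstrass approximation give a polynomial map $u^\circ$ and a number $\sigma\in(0,1]$ with $h_j(x,u^\circ(x))\ge\sigma$ on $X$ for all $j$. Call a continuous map $q$ an *extension* if $q(x)\in U(x)$ for all $x\in X$. Any list of extensions $q_i$ gives the relaxation used in [9]:

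$$
\left\{\begin{array}{cl}\min&f(x)\\ \text{s.t.}&g(x,q_i(x))\ge0\ \text{ for all } i,\quad x\in X.\end{array}\right. \tag{5.2}
$$

**Theorem 5.3.** *Assume (C), and let $\epsilon,\beta\in(0,1/2]$. Given $u^\circ$, an explicit randomized construction yields regular rational extensions $\tilde q_0,\dots,\tilde q_n$ of degree at most*

$$
\deg u^\circ+D^{O(p+m)}\Big(n+\log\frac1{\sigma\epsilon\beta}\Big)^2 .
$$

*With probability at least $1-\beta$, they satisfy*

$$
v(x)\le\min_{0\le i\le n}g(x,\tilde q_i(x))\le v(x)+\epsilon\qquad\forall x\in X. \tag{5.3}
$$

*Proof.* Take $Z_i$ and $q_i$ from Section 4.3, with $\epsilon$ replaced by $\delta=\sigma\epsilon/(7D2^D(p+1))$. Write $R_i(x)=R(x,Z_i(x))$ and define

$$
\lambda_i=\frac{\delta+R_i/\delta}{\sigma},\qquad\tilde q_i=\frac{q_i+\lambda_iu^\circ}{1+\lambda_i}.
$$

These maps are regular and have the stated degree. We have $h_j(x,q_i(x))\ge-\sqrt{R_i(x)}$ and $\sigma\lambda_i>\sqrt{R_i}$. By concavity, $h_j(x,\tilde q_i(x))>0$ on $X$. So each $\tilde q_i$ is an extension, which gives the first inequality in (5.3).

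In a successful run, fix $x$ and choose $i$ as in (4.4). Then $\lambda_i\le2\delta/\sigma$, and $\|q_i(x)\|\le2$ by (2.1). Thus $\|\tilde q_i(x)-q_i(x)\|_\infty\le6\delta/\sigma$. On $[-2,2]^p$, the function $g(x,\cdot)$ has Lipschitz constant at most $D2^D$ in the maximum norm. Hence

$$
g(x,\tilde q_i(x))\le v(x)+\delta+6D2^D\delta/\sigma\le v(x)+\epsilon .\qquad∎
$$

If $v(\hat x)<-\epsilon$, then (5.3) shows that one of these $n+1$ cuts removes $\hat x$. An exchange method that draws its cuts from this list therefore stops after at most $n+1$ of them, whatever the tolerance. The chosen extension passes through an $\epsilon$-minimizer of the lower level, whereas [9] uses an exact minimizer.

The $\tilde q_i$ are strictly feasible. So they can be replaced by polynomial extensions, with $2\epsilon$ in (5.3) and without the degree bound. Letting $\epsilon\to0$ in (5.3) also shows that $v$ is continuous on $X$.

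### 5.3. Exact relaxations

**Theorem 5.4.** *Assume (C), and suppose the set $S$ of minimizers of (1.1) is finite and nonempty. Suppose that near each point of $S$ there are $C^\infty$ maps $u_0,\dots,u_n$, not necessarily distinct, such that*

$$
u_i(x)\in U(x),\qquad v(x)=\min_i g(x,u_i(x)) \tag{5.4}
$$

*for nearby $x\in X$. Then there are $n+1$ polynomial extensions for which (5.2) and (1.1) have the same optimal value and the same minimizers.*

Condition (5.4) can be checked at the points of $S$ alone. By the implicit function theorem, it holds if the lower level there has at most $n+1$ global minimizers, each satisfying linear independence of the active gradients, strict complementarity and the second order sufficient condition.

*Proof.* Let $Y=\{x\in X:f(x)\le f^*\}$, so that $v<0$ on $Y\setminus S$. It suffices to find polynomial extensions $q_0,\dots,q_n$ with $\min_ig(x,q_i(x))<0$ on $Y\setminus S$.

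Let $B$ be a union of small disjoint closed balls centered at the points of $S$. By blending with $u^\circ$, we may assume that the $u_i$ are smooth extensions on all of $X$ and satisfy (5.4) on $X\cap B$. Define the compact sets

$$
C_i=\{x\in Y\cap B:\ g(x,u_i(x))=v(x)\},\qquad Y'=Y\setminus\operatorname{int}B .
$$

*Step 1: continuous extensions.* For $i=0,\dots,n$, take the grid of closed cubes of side $\theta$, translated by $i\theta/(n+1)$ in every coordinate. A given coordinate of a point is closer than $\theta/(2n+2)$ to the walls of at most one grid. So every point is at least that far from all walls of some grid.

On $Y'$, the function $v$ is bounded above by a negative number. By Theorem 5.3 and uniform continuity, for small $\theta$ every cube $T$ that meets $Y'$ has three properties:

- It misses a fixed neighborhood of $S$.
- Some extension $\phi_T$ satisfies $g(x,\phi_T(x))<0$ on $T\cap X$.
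- If $T$ also meets $C_i$, then $g(x,u_i(x))<0$ on $T\cap X$.

On each cube $T$ of the $i$th grid that meets $Y'$ but not $C_i$, put

$$
w_i=(1-\lambda)u_i+\lambda\phi_T,\qquad\lambda(x)=\min\{1,(2n+2)\operatorname{dist}(x,\partial T)/\theta\}.
$$

Elsewhere put $w_i=u_i$. Then $w_i$ is an extension, and it equals $u_i$ on $C_i$ and near $S$. The continuous function $\psi(x)=\min_ig(x,w_i(x))$ equals $v$ on $Y\cap B$, because the $C_i$ cover that set. It is negative on $Y'$: at $x\in Y'$, use a grid whose walls are at distance at least $\theta/(2n+2)$ from $x$.

*Step 2: polynomial extensions.* Apply Łojasiewicz's inequality to $\prod_{x^*\in S}\|x-x^*\|^2$ and $\max\{0,-v\}$ on $Y$. For some integer $a\ge1$ and some small $c_0>0$, the polynomial

$$
\omega(x)=c_0\prod_{x^*\in S}\|x-x^*\|^{2a}
$$

satisfies $\omega\le1$ on $X$ and $\psi\le-\omega$ on $Y\setminus S$.

For $\delta\in(0,1)$, let $\bar w_i=(1-\delta\omega)w_i+\delta\omega u^\circ$. By concavity, $h_j(x,\bar w_i(x))\ge\delta\sigma\omega(x)$ on $X$. Choose a polynomial map $\pi_i$ that agrees with $\bar w_i$ up to order $2a$ at each point of $S$. Then $(\bar w_i-\pi_i)/\omega$ extends continuously to $X$. Approximate it within $\delta'$ by a polynomial map $\pi_i'$, and set $q_i=\pi_i+\omega\pi_i'$. This gives $\|q_i-\bar w_i\|\le\delta'\omega$ on $X$.

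The functions $g$ and $h_j$ are Lipschitz on bounded sets. Choose first $\delta$ and then $\delta'$ small enough. We obtain $h_j(x,q_i(x))\ge0$ on $X$, and $\min_ig(x,q_i(x))\le-\omega(x)/2<0$ on $Y\setminus S$. ∎

## 6. Examples Showing Sharpness

In each example $U$ is a fixed box, so (C) holds after the scaling of Section 2. The lower bounds apply to (5.2), however its extensions are chosen.

**Example 6.1 (the number $n+1$).** Let $X=U=[-1,1]^n$ and

$$
g(x,u)=2^n\sum_{j=1}^n(1-u_j^2)-\prod_{j=1}^n(1+x_ju_j).
$$

A vertex $u$ with all $x_ju_j\ge0$ shows that $v\le-1$ on $X$. We claim that (5.2) is nevertheless feasible for any $n$ continuous extensions $q_1,\dots,q_n$.

Suppose $u\in U$ and $g(x,u)<0$. Every $u_j$ is nonzero, since the product is at most $2^n$. Also $x_j\ne-\operatorname{sign}u_j$, since otherwise the product is at most $2^{n-1}(1-u_j^2)$. Hence none of the relatively open sets

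$$
O_{i,e}=\{x\in X:\ g(x,q_i(x))<0,\ \operatorname{sign}q_i(x)=e\},\qquad i\in[n],\ e\in\{\pm1\}^n,
$$

meets two opposite faces. Each point lies in at most $n$ of them. By Lebesgue's theorem they do not cover $X$, which proves the claim.

**Example 6.2 (the order $\log^2(1/\epsilon)$).** Let $X=[0,1]^2$, $U=[0,1]$ and

$$
f=-x_2,\qquad g=(u^2-x_1)^2-x_2 .
$$

Then $v=-x_2$ and $f^*=0$. Suppose extensions $q_1,\dots,q_K$ make the optimal value of (5.2) greater than $-\epsilon$, where $\epsilon\in(0,1)$. Write $\phi_i(y)=q_i(y^2,\epsilon)$. The segment $x_2=\epsilon$ is cut off, so the sets

$$
E_i=\{y\in[0,1]:\ |\phi_i(y)^2-y^2|<\sqrt\epsilon\}
$$

cover $[0,1]$.

*Rational extensions.* If $q_i$ is regular of degree $d_i$, then

$$
\sum_{i=1}^K(2d_i+1)\ge\frac{\log^2(1/\epsilon)}{16\pi^2}. \tag{6.1}
$$

To prove this, we adapt Newman's lower bound argument [15]. Write $\phi_i(y)=a(y^2)/b(y^2)$ and $\Pi(y)=yb(y^2)-a(y^2)$. This is a nonzero polynomial of degree at most $2d_i+1$. On $E_i'=E_i\cap[\epsilon^{1/8},1]$,

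$$
\Big|\frac{\Pi(y)}{\Pi(-y)}\Big|=\frac{|y^2-\phi_i(y)^2|}{(y+\phi_i(y))^2}\le\epsilon^{1/4}.
$$

Each nonzero complex root $\zeta$ of $\Pi$ satisfies

$$
\int_{E_i'}\log\Big|\frac{y+\zeta}{y-\zeta}\Big|\frac{dy}y\le\int_0^\infty\log\frac{y+|\zeta|}{\big|y-|\zeta|\big|}\,\frac{dy}y=\frac{\pi^2}2,
$$

and a root at zero contributes nothing. Summing over the roots gives

$$
\frac14\log\frac1\epsilon\int_{E_i'}\frac{dy}y\le(2d_i+1)\frac{\pi^2}2 .
$$

The integrals on the left add up, over $i$, to at least $\frac18\log(1/\epsilon)$. This proves (6.1).

*Polynomial extensions.* If all $q_i$ are polynomials of degree at most $d\ge1$, then

$$
Kd^2\ge\epsilon^{-1/4}/16 .
$$

Indeed, $q_i(\cdot,\epsilon)$ maps $[0,1]$ into itself. By Markov's inequality, its derivative has modulus at most $d^2$. So $y-\phi_i(y)$ has derivative at least $1/2$ on $[0,1/(4d^2)]$. Since $|y-\phi_i(y)|<\epsilon^{1/4}$ on $E_i$, each $E_i$ covers a length of at most $4\epsilon^{1/4}$ of this interval. The claim follows.

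**Example 6.3 (exponential dependence on the lower level).** Let $X=[0,1]^2$, $U=[0,1]^p$, $\epsilon=4^{-p-2}$ and

$$
g=\Big(x_1-\sum_{j=1}^p2^{-j}u_j\Big)^2+\sum_{j=1}^pu_j^2(1-u_j)^2-x_2 .
$$

For $e\in\{0,1\}^p$, the point $x^e=(\sum_j2^{-j}e_j,\epsilon)$ has $v(x^e)=-\epsilon$. If $g(x^e,u)<0$, then each $u_j$ is within $2\sqrt\epsilon$ of some $e_j'\in\{0,1\}$. Moreover,

$$
\Big|\sum_j2^{-j}(e_j-e_j')\Big|<3\sqrt\epsilon<2^{-p},
$$

so $e'=e$. Thus $u$ rounds to $e$.

Along the segment $x_2=\epsilon$, the coordinates of a regular extension of degree $d_i$ cross $1/2$ at most $pd_i$ times in total. This extension therefore removes at most $pd_i+1$ of the points $x^e$. Removing all of them requires

$$
\sum_i(pd_i+1)\ge2^p .
$$

Here $n=2$, $D=4$, $m=O(p)$ and $\log(1/\epsilon)=O(p)$. So the exponential factor in Theorem 5.3, and hence in (1.2), cannot be made subexponential in $p+m$.

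## 7. Conclusions and Discussions

The lower level of any polynomial GSIP with bounded parameter sets is solved to accuracy $\epsilon$, simultaneously for all $x$, by $n+1$ shifted copies of one explicit rational formula. In the worst case, both the number $n+1$ and the degree order $\log^2(1/\epsilon)$ are optimal. This gives a nonconvex counterpart of the Helly-type reduction for convex semi-infinite programs.

The results have limitations. The absolute constant in the exponent of (1.2) is large, and the formula involves widely separated scales. We make no claim about its numerical performance. Exact membership $q_i(x)\in U(x)$ is proved only under (C). Some assumption is necessary for it, since a general $U(x)$ has no continuous selection. Theorem 5.4 is an existence result and gives no degree bound.

Two questions remain. Can the factor $D^{O(p+m)}$ be reduced to $(mD)^{O(p)}$? Can the relaxations of Section 5 be solved efficiently from the product structure of (3.1), without expanding them into monomials?
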